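# Integrable Rao metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every weighted Fisher information, Micchelli and Noakes reduced to quadrature the geodesic problem for elliptical densities with the same mean. We ask which of their metrics remain integrable when the mean moves, in the sense of Liouville and with integrals polynomial in the momenta. The metrics depend on three arbitrary functions. For densities on $R^n$ with $n\ge3$ we find all the integrable ones: two series, and three exceptional families of types $G_2^{(1)}$, $B_3^{(1)}$, $F_4^{(1)}$. For $n=2$ we do the same when the three functions are multiples of one power. It follows that Fisher's weight is the only integrable weight for normal densities when $n\ge3$. Among location-scale elliptical families with $n\ge2$ and any other power weight there is, up to scale, exactly one integrable geometry. It is carried by the bivariate hemisphere law.

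*AMS subject classifications:* 62B11; 53D25; 37J35

*Keywords:* Weighted Fisher information; Geodesics; Toda lattices

## 1. Introduction

To compute a Rao distance one must first find the geodesics of the Fisher information, or of the weighted information of Burbea and Rao [5]. Micchelli and Noakes [13] showed that, whatever the weight, an elliptical family on $R^n$ with mean $\mu$ and positive definite matrix parameter $\Lambda$ acquires a metric

$$a(t)\,d\mu^T\Lambda\,d\mu+b(t)\,(Tr\,\Lambda^{-1}d\Lambda)^2+c(t)\,Tr\big((\Lambda^{-1}d\Lambda)^2\big),\qquad t=\det\Lambda. \tag{1}$$

With the mean held fixed, they reduced the geodesics to univariate integrals for all $a,b,c$.

For unequal means the results known to us concern constant coefficients. Eriksen [7] and Calvo and Oller [6] found the geodesics of the unweighted normal family, and Kobayashi [10] gave them a Lax pair of Toda type. The choice $b=-c/(n+1)$ yields the symmetric space of [12]. Andai [3] found special geodesics for other constants.

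Our purpose is to decide for which weights the reduction to quadrature survives unequal means. We classify the integrable metrics (1), with $a,b,c$ arbitrary when $n\ge3$ (Theorem 1) and of power type when $n=2$ (Theorem 2). Theorems 3 and 4 draw the statistical consequences.

The integrable cases come from the Toda lattices of Bogoyavlensky [4], and most of the work lies in showing that there are no others. The integrality condition which appears is that of Adler and van Moerbeke [2] and Kozlov and Treshchev [11], and our expansion in powers of the potential follows the latter. Their theorems assume a potential made of exponentials and concern all energies. Here the potential contains two unknown smooth functions and only one energy level is available, so the exponential form has to be proved.

We now fix terminology. Throughout, $n\ge2$ and $M=R^n\times P_n$, where $P_n$ is the cone of positive definite matrices. The functions $a,b,c$ are smooth, with $a$, $c$ and $nb+c$ positive. The group $SA(n)$ of affine maps of determinant $\pm1$ acts on $M$ by isometries. The geodesic Hamiltonian is $H$.

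**Definition 1.** An *integral* is a smooth function on $T^*M$, polynomial in the momenta and constant along the geodesic flow. It is *invariant* if $SA(n)$ preserves it. The metric is *integrable* if it has $\dim M=n(n+3)/2$ integrals in involution which are independent almost everywhere.

By Liouville's theorem, the generic geodesics of an integrable metric are found by quadrature. We write $\partial_\alpha$ for differentiation in the variable $p\in R^n$ along $\alpha$. With $e_1,\dots,e_n$ the standard basis, we put

$$u=n^{-1/2}(1,\dots,1),\qquad \alpha_i=e_{i+1}-e_i,\qquad \omega=e_1-n^{-1/2}u .$$

Thus $\omega$ is orthogonal to $u,\alpha_2,\dots,\alpha_{n-1}$, while $\langle\omega,\alpha_1\rangle=-1$ and $|\omega|^2=(n-1)/n$. Finally $p_x=\langle u,p\rangle$ and $p'=p-p_xu$.

## 2. Riemannian metrics

Set

$$\Theta=t^{-1/n}\Lambda,\qquad x=\int_t^1\sqrt{\frac1n+\frac{b(s)}{c(s)}}\,\frac{ds}{s},\qquad \chi=c,\qquad U=\frac{c}{a\,t^{1/n}} .$$

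Then $x$ runs over an open interval $I$. Regarding $\chi$ and $U$ as functions of $x$, the metric (1) becomes

$$\chi(x)\Big(dx^2+Tr\big((\Theta^{-1}d\Theta)^2\big)+U(x)^{-1}d\mu^T\Theta\,d\mu\Big).$$

Up to normalisation, $\chi$ is the function which governs the equal-mean problem in [13]. The function $U$ plays no part in that problem.

In an orthonormal frame for $\Theta$, a covector consists of a number $p_x$, a traceless symmetric matrix $W$ and a vector $\xi$, normalised so that

$$\chi H=\tfrac12p_x^2+K,\qquad K=\tfrac12Tr\,W^2+U|\xi|^2 .$$

Invariant functions are the $O(n)$-invariant functions of $x,p_x,W,\xi$. Gram–Schmidt applied to $\xi,W\xi,\dots$ makes $W$ tridiagonal and $\xi$ a multiple of $e_1$. An invariant integral is therefore a polynomial, with coefficients in $C^\infty(I)$, in

$$p=p_xu+\operatorname{diag}W,\qquad X_i=W_{i,i+1}^2,\qquad Y=|\xi|^2 .$$

To find the brackets we use the reduction of Olshanetsky and Perelomov [15]. The affine maps with lower unitriangular linear part act freely on $M$, with section $\mu=0$, $\Theta^{-1}=\operatorname{diag}(e^{y_i})$. There their momenta are constant multiples of $\xi_ie^{-y_i/2}$ and $W_{ij}e^{(y_i-y_j)/2}$, $i<j$. Fixing these at a character gives the tridiagonal form. It leaves canonical variables $q=xu+y$ and $p$, with $X_i$ and $Y$ constant multiples of $e^{\langle\alpha_i,q\rangle}$ and $e^{\langle\omega,q\rangle}$. Brackets of invariant functions can be computed in these variables. On $H=E$, after a change of time, the geodesic flow becomes the flow of

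$$\mathcal H=\tfrac12|p|^2+\sum_{i=1}^{n-1}X_i+U(x)Y-E\chi(x)\quad\text{on the level }\mathcal H=0. \tag{2}$$

Since $n\omega+\sum(n-i)\alpha_i=0$, there is always the invariant integral

$$C=Y^nX_1^{n-1}\cdots X_{n-1}=\det(\xi,W\xi,\dots,W^{n-1}\xi)^2 .$$

Let $\mathcal A$ be the algebra generated by $H$ and $C$, together with $K$ if $U$ is constant, and with $p_x$ if both $U$ and $\chi$ are constant. Its members are invariant integrals.

**Theorem 1.** *Let $n\ge3$. The metric (1) is integrable if and only if, after replacing $x$ by $-x$ if necessary, it appears in the following table, where $k_0,k_1,k_2$ are constants and $k_1,k_2\neq0$.*

| | $n$ | $U$ | $\chi$ | type |
|---|---|---|---|---|
| (i) | any | $k_1e^{x/\sqrt n}$ | constant | $B_n$ |
| (ii) | any | $k_1e^{x\sqrt{(n+1)/n}}$ | constant | $A_n$ |
| (iii) | 3 | constant | arbitrary | $G_2^{(1)}$ |
| (iv) | 3 | $k_1e^{2x/\sqrt3}+k_2e^{-x/\sqrt3}$ | constant | $B_3^{(1)}$ |
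| (v) | 4 | $k_1e^{x/2}$ | $k_0+k_2e^{-x}$ | $F_4^{(1)}$ |

*In all other cases every invariant integral belongs to $\mathcal A$.*

The metrics (i) and (ii) are, locally and up to scale, those of [7] and [12]. An example of (v) is $(a,b,c)=t^{1/2}(1,0,1)$.

**Theorem 2.** *Let $n=2$ and $(a,b,c)=t^\epsilon(a_0,\kappa c_0,c_0)$, with $a_0,c_0,\kappa,\epsilon$ constant. The metric is integrable if and only if either $\epsilon=0$ and $\kappa\in\{-\frac13,0,1\}$, or $(\kappa,\epsilon)$ is one of*

$$(-\tfrac13,\tfrac13),\quad(-\tfrac13,1),\quad(0,\tfrac12),\quad(0,1),\quad(1,1).$$

*In all other cases every invariant integral belongs to $\mathcal A$.*

The proofs occupy the next two sections. First we show that only invariant integrals matter.

**Lemma 1.** *An integrable metric (1) has $n+1$ invariant integrals which are independent at some point. Conversely, if there are $n+1$ invariant integrals in involution, independent almost everywhere, then the metric is integrable.*

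**Proof.** Let $SA^+(n)$ be the identity component of $SA(n)$, with Lie algebra $\mathfrak g$ and momentum map $J$. Write a point of $\mathfrak g^*$ as $(A,\zeta)$, where $A$ is a matrix modulo scalars and $\zeta$ is a row. The map $z\mapsto Tz+w$ sends it to $(TAT^{-1}+w\zeta T^{-1},\zeta T^{-1})$. The determinant $\Delta$ with rows $\zeta,\zeta A,\dots,\zeta A^{n-1}$ is $SA^+(n)$-invariant, and $\Delta(J)^2$ is a constant multiple of $C$.

Suppose $\Delta\ne0$ and fix a representative $A$. Exactly one element $\sigma(A,\zeta)$ of $SA^+(n)$ carries $\zeta$ to $e_1^T$ and $A$ to the matrix whose only nonzero entries are the superdiagonal $1,\dots,1,\Delta$. Indeed, the rows of $T$ must be $\zeta$ times the Horner polynomials of the characteristic polynomial of $A$, the last row being divided by $\Delta$. The entries of $\sigma$ are polynomials in $A,\zeta,\Delta^{-1}$.

Varying the representative shows that the stabiliser of $(A,\zeta)$ is a connected one-parameter unipotent group. Hence $\mathfrak g$ has index one. Isotropy groups in $T^*M$ are compact, so they are trivial where $\Delta\neq0$, and $J$ is a submersion there. The flow of $\Delta(J)$ moves a covector $z$ by the stabiliser of $J(z)$.

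Integrals of bounded degree are sums of Killing tensors, so they form a finite-dimensional space. The perfect group $SA^+(n)$ acts on it by a polynomial representation. Thus $\partial=\{\Delta(J),\cdot\}$ is locally nilpotent on integrals.

If $\partial F=0$, then $z\mapsto F(\sigma(J(z))z)$ is $SA^+(n)$-invariant, and becomes an integral on multiplication by a power of $\Delta$. Separating its even and odd parts under a reflection expresses it through $\Delta$ and invariant integrals. Applying this to the translates of $F$, we see that $F$ agrees with such a function on each fibre of $J$ where $\Delta\ne0$. So $dF$ lies in the span $\mathcal W$ of $dJ$ and the differentials of invariant integrals.

Let $r$ be the largest number of independent invariant integrals. The span of $dJ$ has codimension at most $r-1$ in $\mathcal W$, and its isotropic subspaces have dimension at most $(n^2+n)/2$. So an isotropic subspace of $\mathcal W$ has dimension at most $(n^2+n)/2+r-1$.

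If $\partial\neq0$, choose an integral $F_0$ with $\partial F_0\ne0=\partial^2F_0$. Every integral is then a polynomial in $F_0$ and $1/\partial F_0$ over $\ker\partial$. On a dense open set its differential lies in $\mathcal W+R\,dF_0$. An isotropic subspace $V$ of this space which is not contained in $\mathcal W$ omits $d\Delta$. Then $(V\cap\mathcal W)+R\,d\Delta$ is isotropic and has the same dimension, so the same bound holds. Integrability therefore forces $r\ge n+1$.

Conversely, by Sadetov's theorem [17] the dual of any real Lie algebra carries $(\dim+\operatorname{index})/2$ independent commuting polynomials. Here this number is $(n^2+n)/2$. Their compositions with $J$ commute with invariant integrals, and the two spans of differentials meet at most in $R\,d\Delta$. Together they give $n(n+3)/2$ independent integrals. $\square$

## 3. The integrable metrics

We use the following form of the integrability of Toda lattices [1,4,16]; for the Lie algebras see [9].

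> Let vectors $\beta_j$ span a Euclidean space $\mathfrak a$, and let the numbers $2\langle\beta_i,\beta_j\rangle/|\beta_i|^2$ form an indecomposable Cartan matrix of finite or affine type. Then $\mathfrak a$ lies in a Cartan subalgebra of a real semisimple Lie algebra $\mathfrak s$, with generators $e_j^\pm$ satisfying the Serre relations and
> $$[p,e_j^\pm]=\pm\langle\beta_j,p\rangle e_j^\pm,\qquad[e_i^+,e_j^-]=\delta_{ij}\beta_j .$$
> Let $Z_j$ be a constant multiple of $e^{\langle\beta_j,q\rangle}$. The values of the invariant polynomials of $\mathfrak s$ on
> $$L=p+\sum_j\sqrt{Z_j}\,(e_j^++e_j^-),$$
> for all choices of the square roots, are first integrals in involution of $\frac12|p|^2+\sum Z_j$.

**Proof of sufficiency in Theorems 1 and 2.** For fixed $E$, a term $e^{\lambda x}$ of $U$ contributes the vector $\omega+\lambda u$ to (2), and a nonconstant term $e^{\nu x}$ of $\chi$ contributes $\nu u$. Together with the $\alpha_i$, these have the Cartan matrix named in Theorem 1. In case (iii) we take $\mathfrak a=u^\perp$ and the Hamiltonian $K$. In Theorem 2,

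$$\lambda=(2+4\kappa)^{-1/2},\qquad\nu=-2\epsilon\lambda, \tag{3}$$

and the types, in the order listed, are $A_2,B_2,G_2$ and $G_2^{(1)},D_4^{(3)},A_4^{(2)},C_2^{(1)},D_4^{(3)}$. Averaging over the signs of the square roots gives commuting polynomials in $p,X,Y,E$.

We must check that these are polynomial on $T^*M$. The generators attached to the $\alpha_i$ generate $\mathfrak{sl}_n$, and their part of $L$, together with $p'$, is the tridiagonal matrix $W$. The generators attached to $\omega+\lambda u$ generate copies of the $\mathfrak{sl}_n$-module $R^n$ and its dual, in which they correspond to $e_1$. Those attached to $\nu u$ commute with $\mathfrak{sl}_n$. So $L$ extends to an $SO(n)$-equivariant affine function of arbitrary $W$ and $\xi$. Evaluate an invariant polynomial of $\mathfrak s$ on it, and average over $O(n)$ and the remaining signs. The result is a polynomial in $p_x,W,\xi,E$ with the required restriction to tridiagonal matrices.

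Now substitute $E=H$, as in the coupling-constant metamorphosis of [8]. Since $d\mathcal H=\chi\,dH$ when $E=H$, the chain rule shows that the resulting functions commute with $H$ and with each other.

At $Z_j=0$ our polynomials are the restrictions to $\mathfrak a$ of the invariants of $\mathfrak s$. These define a finite map on the complexification of $\mathfrak a$. Hence $\dim\mathfrak a-1$ of them, together with $|p|^2$, have nonzero Jacobian at a generic point of the complex cone $|p|^2=0$. When $\mathfrak a=R^n$ we obtain $n$ integrals, including $H$, whose Jacobian with respect to $p$ is a nonzero polynomial for every $x$. In case (iii) the same is true of $H$, $K$ and the further integral of $K$. The integral $C$ does not involve $p$ and commutes with all of them, so Lemma 1 applies. $\square$

## 4. Obstructions to integrability

Put $Z=UY$ and $v=U'/U$. We work with polynomials in $p,X,Z,E$ over $C^\infty(I)$, modulo the relation $\mathcal H=0$. The flow (2) is the derivation $D$ with $Dx=p_x$, $DE=0$ and

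$$DX_i=\langle\alpha_i,p\rangle X_i,\qquad DZ=\langle\omega+vu,p\rangle Z,\qquad Dp=-\sum X_i\alpha_i-Z(\omega+vu)+E\chi'u .$$

A *subsystem* is obtained by setting some of $X_i,Z,E$ equal to zero. A solution of $DF=0$ in it is called an integral of the subsystem.

Every $F$ is uniquely a sum of monomials $X^mZ^kE^l$ whose coefficients $F_{mkl}(x,p)$ are harmonic polynomials in $p$. We identify harmonic polynomials with $\mathcal O=\mathbb C[p]/(|p|^2)$. The coefficient of the monomial $1$ is the *constant term*. A term is *minimal* if no proper divisor of its monomial occurs in $F$. The equation $DF=0$ reads

$$\big(p_x(\partial_x+kv)+\langle\gamma,p\rangle\big)F_{mkl}=\cdots\quad\text{in }\mathcal O,\qquad\gamma=\sum m_i\alpha_i+k\omega. \tag{4}$$

The right side is linear in the coefficients of proper divisors and their $x$-derivatives. When $l=0$ it depends on the metric only through $v$, and polynomially.

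Until the proof of Theorem 2 we assume $n\ge3$, so that $\mathcal O$ is a domain. Lemmas 3 and 4 do not need this.

If $\gamma\ne0$, multiplication by $\sigma p_x+\langle\gamma,p\rangle$ is injective on $\mathcal O$ for every $\sigma\in\mathbb C$. By the Smith normal form it has, in each degree, a left inverse polynomial in $\sigma$. Substituting $\partial_x+kv$ for $\sigma$ recovers $F_{mkl}$ from the right side of (4). On the other hand, $\gamma=0$ exactly when $X^mZ^k$ is a power of $U^nC$. Two facts follow.

**(A)** Every minimal term of an integral has the form $f(p)C^kE^l$ with $f\in\mathcal O$.

**(B)** In a subsystem where $E$ and $C$ vanish, an integral with constant term $f$ equals $\mathcal F[v]$, where the coefficients of $\mathcal F[v]$ are differential polynomials in $v$ determined by $f$. They are constants if $v$ is constant or $Z=0$. The condition $D\mathcal F[v]=0$ is a finite system of autonomous polynomial differential equations for $v$.

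**Lemma 2.** *Suppose some invariant integral lies outside $\mathcal A$. Then there is a real homogeneous $f\in\mathcal O$ with the following properties.*

1. *It is not the constant term of a member of $\mathcal A$.*
2. *It is the constant term of an integral of the subsystem $X_{n-1}=0$.*
3. *The Lie algebra $\mathfrak l$ of infinitesimal rotations annihilating $f$ is $0$ or $\mathfrak{so}(u^\perp)$.*

**Proof.** For an integral $F$, let $fC^kE^l$ be the minimal term with $(k,l)$ lexicographically least. Among real homogeneous invariant integrals of a fixed degree outside $\mathcal A$, choose $F$ with this pair greatest. If $f$ were the constant term of a homogeneous $Q\in\mathcal A$, then $F-C^kE^lQ$ would contradict the choice. This gives the first property.

By (A), $C^k$ divides $F$. On setting either $X_{n-1}=0$ or $Z=0$, the quotient becomes divisible by $E^l$. So both subsystems have integrals with constant term $f$.

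In the second of these keep only $X_i$, and eliminate it by $X_i=-\frac12|p|^2$. By (B) we get a polynomial $\phi(p)$ representing $f$, with $\partial_{\alpha_i}\phi=0$. Hence $f$ is invariant under the reflection in each $\alpha_i$, and so under all permutations of coordinates.

Under permutations, $\mathfrak{so}(n)$ is the sum of the inequivalent irreducible modules $\mathfrak{so}(u^\perp)$ and $u\wedge u^\perp$. The second generates $\mathfrak{so}(n)$. Only constants in $\mathcal O$ are annihilated by $\mathfrak{so}(n)$, and $f$ is not constant. This gives the third property. $\square$

We fix this $f$. It is not invariant under the rotations of the plane $\Pi$ spanned by $u$ and $\omega$.

**Lemma 3.** *Let $\alpha,\beta\in R^n$ with $\alpha\ne0$. Then $2\langle\alpha,\beta\rangle/|\alpha|^2$ is a nonpositive integer in each of the following situations.*

(a) *There are polynomials $G$ and $g\neq0$ with $\partial_\alpha g=0$ and $\frac12|p|^2\partial_\alpha G+\langle\beta,p\rangle G=g$.*

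(b) *The vectors $\alpha,\beta$ are independent, and the system*
$$Dp=-S\alpha-T\beta,\quad DS=\langle\alpha,p\rangle S,\quad DT=\langle\beta,p\rangle T,\quad \tfrac12|p|^2+S+T=0$$
*has an integral, polynomial in $p,S,T$, whose constant term is not invariant under the rotations of their plane.*

**Proof.** For (a), restrict to a line $p_0+s\alpha$ with $p_0\perp\alpha$ and $g(p_0)\ne0$. If $G$ has degree $m$ in $s$, the coefficient of $s^{m+1}$ gives $\frac m2|\alpha|^2+\langle\alpha,\beta\rangle=0$.

For (b), eliminate $S$ and write the integral as $\phi(p)+TG(p)+O(T^2)$. Then $\partial_\alpha\phi=0$, and $G$ satisfies the equation in (a) with $g=\partial_\beta\phi$. If $g$ vanished, $\phi$ would be invariant under the rotations of the plane. $\square$

**Lemma 4.** *Let $\mathcal L$ be a linear operator. If $(\mathcal L-\sigma)w=g$ has a solution in a fixed finite-dimensional space for infinitely many $\sigma$, then a nonzero polynomial in $\mathcal L$ annihilates $g$.*

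**Proof.** Take a nontrivial relation $\sum c_iw_i=0$ among solutions belonging to distinct $\sigma_i$, and apply $\prod(\mathcal L-\sigma_i)$. The polynomial $\sum_ic_i\prod_{j\ne i}(s-\sigma_j)$ is nonzero. $\square$

Call a nonzero vector $\alpha$ in the complexification of $\Pi$ *admissible* if $f$ has a representative $\phi$ with $\partial_\alpha\phi=0$.

**Lemma 5.** *Admissible vectors are multiples of real vectors, and the angle between any two real ones is a rational multiple of $\pi$.*

**Proof.** Let $z$ be a complex coordinate on $\Pi$, and let $\ell=\sigma z+\tau\bar z$ be a nonzero linear form vanishing at $\alpha$. Then $\phi=\sum_{j\le m}\phi_j\ell^j$, where the $\phi_j$ depend only on the component of $p$ orthogonal to $\Pi$, and $\phi_m\ne0$. Since $f$ is not rotation invariant, $m\ge1$.

Under the rotations of $\Pi$, the components of $f$ of weights $\pm m$ are $\sigma^m\phi_mz^m$ and $\tau^m\phi_m\bar z^m$, and no larger weights occur. These two components are conjugate, because $f$ is real. So $|\sigma|=|\tau|$, which makes $\ell$ a multiple of a real form. Moreover $m$ and $(\tau/\sigma)^m$ depend only on $f$, which gives the assertion on angles. $\square$

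**Lemma 6.** *Either $U$ is constant, or, up to the sign of $x$, the pair $n,U$ is as in (i), (ii) or (iv) of Theorem 1. In the latter cases $\omega+\lambda u$ is admissible for each exponent $\lambda$ of $U$.*

**Proof.** We first show that $U$ is an exponential polynomial. In the subsystem $X=E=0$ write the integral as $f+YF_1+\cdots$. On the cone $|p|^2=0$,

$$(p_x\partial_x+\langle\omega,p\rangle)F_1=U\partial_\omega f+U'\partial_uf .$$

At a point of the cone with $p_x\ne0$, put $\sigma=-\langle\omega,p\rangle/p_x$ and $w=F_1-U\partial_uf/p_x$. Then

$$p_x^2(\partial_x-\sigma)w=U\,\big(p_x\partial_\omega f-\langle\omega,p\rangle\partial_uf\big).$$

The last factor is an infinitesimal rotation of $\Pi$ applied to $f$. It is therefore nonzero on a Zariski open subset of the cone, where $\sigma$ takes infinitely many values. By Lemma 4,

$$U=\sum_{j=1}^rq_j(x)e^{\lambda_jx},$$

with distinct complex $\lambda_j$ and nonzero polynomials $q_j$. In particular $v$ is meromorphic on $\mathbb C$.

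Next we show that the exponents are real. Let $\lambda$ be a vertex of their convex hull. As $T\to\infty$ along a suitable ray in $\mathbb C$, the translates $v(x+T)$ converge locally uniformly to $\lambda$. Apply (B) to the subsystem containing only $X_1$ and $Z$. In the limit we obtain:

> $(\ast)$ the system of Lemma 3(b), with vectors $\alpha=\omega+\lambda u$ and $\alpha_1$, has an integral with constant term $f$.

Setting $X_1=0$ and eliminating $Z$ shows that $\alpha$ is admissible. By Lemma 5 every vertex is real. Hence all exponents are real, say $\lambda_1>\dots>\lambda_r$.

Now suppose $v$ is not constant. As $T\to+\infty$,

$$v(x+T)=\lambda_1+\varepsilon_T\big(e^{\nu x}+o(1)\big),\qquad0\ne\varepsilon_T\to0,$$

locally uniformly on $\mathbb C$. Here $\nu=0$ if $q_1$ is not constant, and $\nu=\lambda_2-\lambda_1$ otherwise. In the subsystem $X=E=0$, with $Z$ eliminated,

$$D=p_x\partial_x+\tfrac12|p|^2(\partial_\omega+v\partial_u).$$

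The linearisation of $\mathcal F$ at a constant has constant coefficients, and the constant term $f$ does not vary. So

$$\mathcal F[v(\cdot+T)]=\phi(p)+\varepsilon_T\big(e^{\nu x}|p|^2G(p)+o(1)\big)$$

for a polynomial $G$, where $\partial_\alpha\phi=0$ and $\alpha=\omega+\lambda_1u$. The terms of order $\varepsilon_T$ in $D\mathcal F=0$ give

$$\tfrac12|p|^2\partial_\alpha G+\langle\alpha+\nu u,p\rangle G=-\tfrac12\partial_u\phi .$$

The right side is nonzero, since $f$ is not invariant under the rotations of $\Pi$. By Lemma 3(a), $2\langle\alpha,\alpha+\nu u\rangle/|\alpha|^2$ is a nonpositive integer.

Thus $\nu\ne0$, $q_1$ is constant, and $\lambda_1\lambda_2\le-|\omega|^2<0$. Letting $T\to-\infty$ shows likewise that $q_r$ is constant and $\lambda_{r-1}\lambda_r<0$. Hence $r=2$.

A nonconstant $U$ is therefore a single exponential or a sum of two, and its exponents are nonzero. For each of them, the plane of $\alpha=\omega+\lambda u$ and $\alpha_1$ does not lie in $u^\perp$. By $(\ast)$ and Lemmas 2 and 3(b), $2/|\alpha|^2$ is an integer. Since $|\alpha|^2>(n-1)/n\ge2/3$, we get $|\alpha|^2\in\{1,2\}$, that is,

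$$\lambda^2=\frac1n\quad\text{or}\quad\lambda^2=\frac{n+1}n .$$

With two exponents, the inner product of the two vectors is $(n-2)/n$, $-2/n$ or $(n-1-\sqrt{n+1})/n$, according as the squared lengths are both $1$, both $2$, or different. The integrality proved above excludes the first two values, and allows the third only for $n=3$. This is (iv). $\square$

**Lemma 7.** *If $\chi$ is not constant, every integral of the subsystem $X=Z=0$ is a polynomial $A(E,p')$. In particular $u$ is admissible.*

**Proof.** Here $p_x^2=2E\chi-|p'|^2$ and $Dp'=0$. Write the integral as $A+p_xB$, with $A,B$ polynomials in $E,p'$ over $C^\infty(I)$. Then $DF=0$ implies that $A$ and $(2E\chi-|p'|^2)B^2$ are independent of $x$. A nonzero polynomial cannot be divisible by $2E\chi(x)-|p'|^2$ for infinitely many values of $\chi(x)$. So $B=0$. $\square$

**Proof of necessity in Theorem 1.** The algebra $\mathcal A$ contains at most three independent functions. By Lemma 1, it suffices to show that an invariant integral outside $\mathcal A$ forces one of (i)–(v). Take $f$ as in Lemma 2.

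Suppose first that $U$ is constant and $n\ge4$. Then $2\langle\omega,\alpha_1\rangle/|\omega|^2=-2n/(n-1)$ is not an integer. By (B) and Lemma 3(b), $\mathfrak l\neq0$, so $\mathfrak l=\mathfrak{so}(u^\perp)$ and $f$ is a multiple of some $p_x^d$. If $d$ is even, $f$ is the constant term of a multiple of $K^{d/2}$. If $d$ is odd, Lemma 7 shows that $\chi$ is constant, and then $p_x^d\in\mathcal A$. Both contradict Lemma 2. So a constant $U$ gives (iii).

Let $U$ be nonconstant. If $\chi$ is constant, Lemma 6 gives (i), (ii) or (iv). Otherwise, by Lemmas 5–7, the angle $\theta$ between $u$ and $\alpha=\omega+\lambda u$ is a rational multiple of $\pi$. But $\cos2\theta$ equals $(2-n)/n$ or $1/n$, according as $|\alpha|^2$ is $1$ or $2$. A rational cosine of such an angle is $0$, $\pm\frac12$ or $\pm1$ [14]. Hence $n=4$, and we may assume $U=k_1e^{x/2}$, with $|\alpha|=1$.

It remains to determine $\chi$. In the subsystem $X=0$, eliminate $Z$ and write the integral as $\phi(p)+EG(x,p)+O(E^2)$. Then $\partial_\alpha\phi=0$, $\partial_u\phi\ne0$, and

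$$p_x\partial_xG+\tfrac12|p|^2\partial_\alpha G=-\chi'\,\partial_u\phi .$$

Restrict to a line $p_0+s\alpha$ with $p_0\perp\alpha$ and $\partial_u\phi(p_0)\ne0$, and write $G=\sum_jg_j(x)s^j$. For $j\ge0$ the coefficient of $s^{j+1}$ gives

$$g_j'+jg_j=-2\langle u,p_0\rangle g_{j+1}'-(j+2)|p_0|^2g_{j+2}.$$

By descending induction, $g_j$ is a combination of the functions $e^{-ix}$ with integers $i\ge j$. The coefficient of $s^0$ expresses $\chi'$ through $g_0'$ and $g_1$. So $\chi$ is a polynomial in $e^{-x}$, of some degree $m\ge1$.

Now expand the same integral in $Z$ instead. By Lemma 7 it is $A(E,p')+Z\tilde G+O(Z^2)$, and $\partial_\omega A\ne0$ since $f$ is not invariant under the rotations of $\Pi$. With $D_0$ the derivation of the subsystem $X=Z=0$, the coefficient of $Z$ gives

$$(D_0+\langle\omega,p'\rangle)\big(e^{x/2}\tilde G\big)=e^{x/2}\,\partial_\omega A .$$

Fix $E\ne0$ and a sphere $|p'|^2=\rho>0$ on which $\partial_\omega A$ is not identically zero. Then $D_0$ is a fixed operator on $C^\infty(I)\oplus p_xC^\infty(I)$, while $\langle\omega,p'\rangle$ takes infinitely many values. By Lemma 4, the functions $D_0^{2j}e^{x/2}$, $j\ge0$, are linearly dependent.

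On functions of $x$ we have $D_0^2=(2E\chi-\rho)\partial_x^2+E\chi'\partial_x$. It sends $e^{\sigma x}$ to a nonzero constant times $\sigma(2\sigma-m)e^{(\sigma-m)x}$, plus terms with larger exponents. Dependence therefore requires $\frac12-jm\in\{0,\frac m2\}$ for some $j\ge0$. Hence $m=1$, which is (v). $\square$

**Proof of necessity in Theorem 2.** Let $\alpha=\omega+\lambda u$ and $\alpha_0=\nu u$, with $\lambda,\nu$ given by (3), and put $X_0=-E\chi$. The equations for $p,X_0,X_1,Z$ do not contain $x$. So $\partial_x$, taken with these variables fixed, acts on the finite-dimensional space of invariant integrals of a given degree. It is induced by the dilations of $R^2$.

Its eigenvalues are real. To see this, write an eigenvector as $e^{\sigma x}$ times a polynomial in $p,X_0,X_1$, eliminating $Z$. The coefficient $\phi(p)$ of a minimal monomial $X_0^lX_1^m$ satisfies

$$\tfrac12|p|^2\partial_\alpha\phi+\langle\sigma u+l\alpha_0+m\alpha_1,p\rangle\phi=0 .$$

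The leading coefficient along a line parallel to $\alpha$ shows that $\sigma\lambda$ is real, and $\lambda\ne0$.

It is thus enough to consider real integrals $F=e^{\sigma x}\tilde F$ with $\sigma$ real and $\tilde F$ polynomial in $x$. A minimal term $e^{\sigma x}f(x,p)X_0^lX_1^mZ^k$ of $F$ satisfies

$$\big(p_x\partial_x+\langle\sigma u+l\alpha_0+m\alpha_1+k\alpha,\,p\rangle\big)f=0 \tag{5}$$

in the real ring $R[p]/(|p|^2)$, which is a domain. The highest power of $x$ shows that the vector in (5) vanishes, and then $\partial_xf=0$. Hence $k=2m$, and the term is a multiple of $f(p)C^mE^l$. So (A) holds for $F$.

Suppose some such $F$ lies outside $\mathcal A$. We argue as in Lemma 2, once with the power of $E$ first in the lexicographic order and once with the power of $C$ first. Each of the subsystems $E=0$ and $X_1=0$ then has an integral $F'$, polynomial in $x$, whose constant term is a nonconstant polynomial in $p$. We use the second subsystem only when $\epsilon\neq0$.

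The integral $\partial_xF'$ has no constant term. By (5), a minimal term of it would give a linear relation between the two independent vectors of the subsystem. So $\partial_xF'=0$, and Lemma 3(b) applies, in either order of the vectors.

The pair $\alpha,\alpha_1$ shows that

$$j=\frac2{|\alpha|^2}=\frac{2(1+2\kappa)}{1+\kappa}$$

is an integer. Since $\kappa>-\frac12$, we get $j=1,2,3$ and $\kappa=-\frac13,0,1$. If $\epsilon\ne0$, the pair $\alpha,\alpha_0$ shows that $1/\epsilon$ and $(4-j)\epsilon$ are positive integers. These are the cases listed. In all others, every invariant integral is a polynomial in $H$ and $C$, and Lemma 1 excludes integrability. $\square$

## 5. Weights for elliptical families

For densities $P$ on $R^n$ and a weight $w>0$, the weighted information is

$$\int(d\log P)^2\,w(-\log P)\,dz .$$

In the notation of [13], $w=\psi''$. Fisher's weight is $w(s)=e^{-s}$.

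**Theorem 3.** *Let $n\ge3$, and let $w$ be a smooth positive weight for which the weighted information of the normal family is finite. This metric is integrable if and only if $w$ is a constant multiple of Fisher's weight.*

**Proof.** Put $\ell=\frac12\log t$ and

$$G(\ell)=\int_0^\infty w\big(s+\tfrac n2\log2\pi-\ell\big)\,s^{n/2+1}\,ds .$$

Integration in polar coordinates gives, up to a common constant,

$$(a,b,c)=e^{-\ell}\Big(G',\ \tfrac14(G''-2G'+G),\ \tfrac12G\Big),\qquad G,G',G''>0 .$$

So $U=e^{-2\ell/n}/(2y)$, where $y=G'/G$. Fisher's weight gives case (i).

Conversely, suppose the metric is integrable. If $\chi$ is constant, then $G$ is a multiple of $e^\ell$. Now $G$ is a fractional integral of the weight. Integrating further to an integer order and then differentiating shows that $w$ is a multiple of $e^{-s}$. Only (iii) and (v) remain to be excluded.

In case (iii), $y$ is a multiple of $e^{-2\ell/3}$, so $G$ is bounded. This is impossible for a strictly increasing convex function on $R$.

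In case (v), $dx^2=4(d\log U)^2$. Put $z=1+2y'/y$, so that $dx^2=z^2d\ell^2$ and $z\neq0$. The definition of $x$ gives $dx^2=(1+2y'+2(y-1)^2)\,d\ell^2$. Hence

$$y'=\tfrac12y(z-1),\qquad z^2-yz-2y^2+5y-3=0. \tag{6}$$

The form of $\chi$ says that $e^{-\ell}G=k+k'e^\ell y^2$ with constants $k$ and $k'\ne0$. Differentiating gives $(y-1)e^{-\ell}G=k'e^\ell y^2z$, so $y$ never equals $1$. Differentiating again,

$$\frac{y'}{y-1}+y-1=z+\frac{z'}z. \tag{7}$$

If $y$ were constant, (6) would give $y=1$. So $(y,z)$ traces an arc of the irreducible conic in (6), along which $z'=y'(z+4y-5)/(2z-y)$. Thus (7) is an identity between rational functions on the whole conic. At the point $(y,z)=(0,\sqrt3)$ it reads $-1=\sqrt3$, a contradiction. $\square$

Next we allow any location-scale family $P=t^{1/2}g(\Lambda^{1/2}(z-\mu))$, with $g$ a radial density, and take a power weight $w(s)=e^{-\delta s}$, $\delta>0$. The information is $4\delta^{-2}\int(dP^{\delta/2})^2dz$. We use this formula also when $g$ has bounded support. We assume that $h=g^{\delta/2}$, its weak gradient and $z\cdot\nabla h$ are square integrable, and set

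$$S=\|z\cdot\nabla h\|_2^2\,/\,\|h\|_2^2 .$$

**Theorem 4.** *Under these assumptions, with $n\ge2$ and $\delta\ne1$, the metric is integrable if and only if $n=2$, $\delta=3$ and $S=6$.*

**Proof.** At $\mu=0$ and $\Lambda$ the identity, the derivative of $P^{\delta/2}$ along a symmetric matrix $A$ is

$$\tfrac\delta4(Tr\,A)\,h+\tfrac12(\theta^TA\theta)\,z\cdot\nabla h,\qquad\theta=z/|z| .$$

The spherical means of $\theta^TA\theta$ and of its square are $Tr\,A/n$ and $((Tr\,A)^2+2Tr\,A^2)/(n(n+2))$. Also $\int h\,z\cdot\nabla h=-\frac n2\|h\|_2^2$, which gives $S\ge n^2/4$ by Cauchy–Schwarz. Squaring, integrating and rescaling, we find $(a,b,c)=t^\epsilon(a_0,\kappa c_0,c_0)$ with

$$\epsilon=\frac{\delta-1}2,\qquad\kappa=\frac12+\frac{n(n+2)\,\delta(\delta-2)}{8S}. \tag{8}$$

Both $U$ and $\chi$ are nonconstant exponentials. For $n\ge3$ only (v) is possible, and it requires $(\kappa,\epsilon)=(0,\frac12)$. But $\epsilon=\frac12$ gives $\kappa=\frac12$ in (8).

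For $n=2$, the values $\epsilon=\frac13,\frac12,1$ give respectively $\kappa\ge-\frac1{18}$, $\kappa=\frac12$ and $\kappa=\frac12+3/S$. Of the five pairs in Theorem 2 only $(1,1)$ is left, and it occurs exactly when $S=6$. $\square$

**Corollary 1.** *For the densities $g\propto\exp(-\beta|z|^{2\gamma})$, $\beta,\gamma>0$, of [13, Corollary 1], with $n\ge2$ and $\delta\ne1$, the metric is integrable exactly when $(n,\gamma,\delta)=(2,5,3)$. The bivariate hemisphere law $g=\frac3{2\pi}(1-|z|^2)_+^{1/2}$, with $\delta=3$, has the same integrable geometry up to scale.*

**Proof.** For the first family, $S=1+\gamma$ when $n=2$. For the second, $h$ is a multiple of $(1-|z|^2)_+^{3/4}$, and $S=\frac94B(3,\frac12)/\frac25=6$. In both cases $(\kappa,\epsilon)=(1,1)$, and $a_0/c_0$ is absorbed by rescaling $\mu$. $\square$

## 6. Addendum

The restriction to power functions in Theorem 2 reflects a real difficulty. When $n=2$ and $E=0$, introduce polar coordinates with angle $x/\sqrt2$ and radius $r$ proportional to $1/Y$. Dividing (2) by $X_1$ turns it into planar motion in a potential proportional to $U(x)/r^3$. A classification for arbitrary $U$ thus meets the problem of integrable homogeneous potentials of degree $-3$, which we have not solved. In particular, Theorem 3 is not proved for $n=2$.

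We have also not decided whether (iii)–(v) arise from a non-normal location-scale family with a weight that is not a power.

Finally, our negative results concern integrals polynomial in the momenta, and our positive results concern geodesics. To obtain a distance in an integrable case one must still match the endpoints and compare lengths. As in [13, Theorem 4], that comparison must include paths which approach the boundary when the metric is incomplete.
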